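\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle_\rho}

\begin{document}

\title{ZERO ENTROPY AS THE LIMIT OF MEAN FIELD GAME BASED LOAD COORDINATION UNDER NOISY ERROR FEEDBACK}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An aggregator can steer the mean temperature of a pool of electric heaters by adjusting a coefficient in their costs. We determine the classes of targets and disturbances for which the time averaged mean square error can be driven to zero, in the infinite population model of Kizilkale, Salhab and Malham\'e with a bounded coefficient. The households anticipate the aggregator and know the signals, which are Lipschitz and respect a comfort band. The aggregator sees only noisy samples of the error. A class can be regulated if and only if each member can be tracked by an open loop coefficient path and these paths, once low-pass filtered, form a set of zero entropy. One bit per period then suffices, and every Nash equilibrium is on target. The proof rests on a passivity identity valid for every discount rate. One mechanism, independent of the population, handles almost every trackable realization of every stationary signal of zero Kolmogorov--Sinai entropy. No mechanism handles almost every realization of a stationary target of positive entropy. For classes of trackable targets, the zero entropy criterion also holds for mixing finite state loads with logit choices, without any monotonicity assumption.
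\end{abstract}

\section{Introduction}

Electric heating and cooling loads store energy, and a large pool of them can absorb part of the variability of wind and solar generation \cite{CH}. The devices are too numerous to be monitored one by one. An aggregator therefore broadcasts a common signal, lets each device decide for itself, and corrects the signal from measurements of the aggregate \cite{Meyn}. When the devices optimize over time, their reaction depends on what they expect the aggregator to do, and the closed loop is a mean field game (MFG) \cite{HCM,LL}. Such games are used for vehicle charging in \cite{Ma} and for thermostatic loads acting on energy markets in \cite{DP}.

Kizilkale, Salhab and Malham\'e \cite{KSM} proposed to place the feedback in a cost coefficient. This coefficient, the \emph{pressure}, pushes all dwellings towards a comfort limit, and it integrates the gap between their mean temperature and a constant target. They prove that an equilibrium exists, point out that this does not guarantee convergence to the target, and compute approximate equilibria that do converge. They close by asking for formulations that reject disturbances from arbitrary signal classes, and for a treatment of saturation. Constrained inputs are studied in \cite{FLi}, and an inverse Nash design is given in \cite{LNM}. To our knowledge, it has remained unknown which signal classes can be handled at all.

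For causal plants, the classical answer is the internal model principle, which requires a finite dimensional generator of the signals \cite{FW,IB}. Unknown harmonic generators with noisy measurements are treated in \cite{LW}, and selected frequencies of almost periodic signals in \cite{LLWX}. Entropy bounds on feedback appear in \cite{Nair,CK,MD}. Online learning is applied to setpoint tracking by loads in \cite{LT}, and to steering learning agents over repetitions of a finite horizon MFG in \cite{WHH}. These results do not cover the present loop. A population that optimizes is not a causal plant, its response to the pressure is nonlinear, and one feedback law may have several equilibria. Moreover, the households know the future signals, so one might hope that their behavior reveals to the aggregator whatever it needs.

In this paper, we answer the question on signal classes for an aggregator that observes one noisy sample of the tracking error per period. We work in the infinite population limit, with a bounded pressure and with Lipschitz signals that respect a comfort band. Regulation means that the time averaged mean square error tends to zero. The integrator of \cite{KSM} is replaced by an arbitrary causal mechanism. The results are as follows.
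\begin{enumerate}[(i)]
\item A class of populations and signals can be regulated exactly when each member can be tracked by an open loop pressure and the filtered pressures form a set of zero entropy (Theorem \ref{main}). If this holds, one bit per period puts \emph{every} equilibrium on target. If it fails, then for every mechanism and every noisy sensor some member of the class has \emph{no} equilibrium on target.
\item A single mechanism regulates all populations, along all trackable almost periodic signals and almost all trackable realizations of stationary signals of zero entropy. A stationary target of positive entropy cannot be regulated almost surely, even for a known population (Corollary \ref{stat}).
\item For classes of trackable targets, the same criterion holds for mixing finite state loads with logit choices, with two bits per period (Theorem \ref{markov}). Such loads may switch, saturate and respond non-monotonically.
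\end{enumerate}

On the technical level, the main new ingredient is an identity showing that the heaters are incrementally passive from pressure to mean temperature over arbitrarily long horizons, however heavily they discount (Theorem \ref{passive}). It turns a regret bound for the aggregator into regulation, and it also shows that a small error pins down the pressure. Its test functions are in the spirit of \cite{BO}. The remaining tools are known. The learning rules come from \cite{GSE,KE,Auer}, the use of long blocks from \cite{ADT}, and the balancing of learners from \cite{APP}. The notion of entropy is modeled on packing entropy \cite{FH}, the universal class on \cite{ZL}, and the relative entropy argument on \cite{Gossner}.

Section \ref{models} describes the heaters and the aggregator. Section \ref{fixed} gives the passivity identity and the existence of equilibria. Section \ref{classes} characterizes the classes that can be regulated, and Section \ref{general} treats finite state loads. Proofs are in the appendices.

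We use the following notation. For processes $u,u'$ on $[0,\infty)$,
\[
|u|_T^2=\frac1T\int_0^T|u_t|^2dt,\qquad
\ip{u}{u'}=\rho\,\E\int_0^\infty \ee^{-\rho t}u_tu'_t\,dt,\qquad \|u\|_\rho^2=\ip uu .
\]
If $|u|\le M$, then for every $K>0$,
\begin{equation}\label{windows}
\E|u|_{1/\rho}^2\le3\|u\|_\rho^2,\qquad \|u\|_\rho^2\le K\,\E|u|_{K/\rho}^2+M^2\ee^{-K}.
\end{equation}
For bounded $u$ we write $u\approx0$ if $\E|u|_T^2\to0$ as $T\to\infty$, or equivalently $\|u\|_\rho\to0$ as $\rho\to0$. The low-pass filter $F$ is $(Fu)_t=\int_0^t\ee^{-(t-\tau)}u_\tau d\tau$, and $\KL$ is relative entropy. Constants $c,C>0$ may change from line to line. They may depend on the population, the signals and the sensor, but not on the pressure, the equilibrium or the horizon.

\section{SPACE HEATER AND AGGREGATOR MODELS}\label{models}

\subsection{The Heaters}

We use the model of \cite{KSM} in its energy release configuration, and let the target and the ambient temperature vary with time. The comfort band $[z,h]$, its width $D=h-z$ and the maximal pressure $\bar q>0$ are fixed throughout. A dwelling $i$ of type $s$ has temperature
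\begin{equation}\label{dyn}
dx^i_t=\big[-a^s(x^i_t-x^i_0-d_t)+b^su^i_t\big]dt+\sigma\,dw^i_t .
\end{equation}
Here $d_t$ is the deviation of the ambient temperature from its nominal value, and $u^i$ is the heating power in excess of that which nominally maintains $x_0^i$. Given a pressure $q_t\in[0,\bar q]$, the agent minimizes
\begin{equation}\label{cost}
J_i=\E\int_0^\infty\ee^{-\delta t}\Big[\frac{q_t}2(x^i_t-z)^2+\frac{q^{x_0}}2(x^i_t-x^i_0)^2+\frac r2(u^i_t)^2\Big]dt .
\end{equation}
Its control is adapted to $x_0^i$, $w^i$ and the public history defined below, and satisfies $\E\int\ee^{-\delta t}(u^i_t)^2dt<\infty$.

\medskip\noindent\textbf{A1}: There are $m$ types, in proportions $n_s>0$, with $a^s,b^s,r,\delta>0$ and $q^{x_0}\ge0$. In each type the initial temperatures are square integrable, with mean $\bar x_0\in(z,h)$. The initial temperatures, the Wiener processes $w^i$ and the public history are mutually independent.
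\medskip

These data form the \emph{population}. The \emph{signal} is the pair $v=(y,d)$, where $y_t$ is the target for the mean temperature. Put $\xi=\bar x_0-z$ and
\[
\beta_s=\frac{(b^s)^2}r,\qquad \kappa_s=a^s(a^s+\delta)+\beta_sq^{x_0},\qquad
f^s_t=\kappa_s\xi+a^s\big[(a^s+\delta)d_t-\dot d_t\big].
\]

\noindent\textbf{A2}: The signal is deterministic, bounded and Lipschitz, with $z\le y\le h$. For each $s$, $\operatorname{ess\,inf}f^s>0$ and $f^s\le\kappa_sD$.
\medskip

The condition on $f^s$ keeps the mean temperatures in the comfort band. It holds when $d$ and $\dot d$ are small. A \emph{scenario} is a population together with a signal, satisfying A1 and A2. As in \cite{KSM}, the agents know the scenario. The aggregator knows only a class that contains it.

\subsection{Sensors and Mechanisms}

The unit of time is the sampling period, which is arbitrary. A \emph{noisy sensor} returns a reading with law $\Gamma_e$ when the tracking error is $e\in[-D,D]$, where
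\begin{equation}\label{sensor}
\KL(\Gamma_e\,\|\,\Gamma_0)\le Ce^2 .
\end{equation}
Additive Gaussian noise of any positive variance is an example. So is the \emph{one-bit sensor}, whose reading is $\pm1$ with mean $e/(2D)$. It is a comparator with a uniform dither.

A \emph{mechanism} consists of a noisy sensor and of measurable rules for the following steps in each period $[n,n+1)$.
\begin{enumerate}
\item At time $n$, the aggregator publishes the pressure on $[n,n+1)$, along with any other announcement. This choice depends on the past and may be randomized.
\item It draws a sampling instant $\tau_n\in[n,n+1)$, from a law depending on the past and on step 1, and obtains a reading $O_n$ of the error at $\tau_n$. Both are published at time $n+1$.
\end{enumerate}
The public history during period $n$, denoted $H_n$, contains everything published up to and including step 1. ``Adapted'' refers to this history. The sensor noise makes the pressure random, so the game has a common noise.

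\subsection{Equilibria and Regulation}

Let $P$ be a law of the public history and $q$ an adapted pressure. Let $X^s_t[q]$ be the conditional mean of $x^i_t-z$ given the history, for an agent of type $s$ who responds optimally. The tracking error of the infinite population is
\[
e_t[q]=z+\sum_{s=1}^mn_sX^s_t[q]-y_t .
\]

\begin{defn}\label{eqdef}
Given a scenario and a mechanism, $P$ is an \emph{equilibrium} if, under $P$, the aggregator follows the mechanism and each $O_n$ has law $\Gamma_{e_{\tau_n}[q]}$ given $(H_n,\tau_n)$. It is \emph{desirable} if $e[q]\approx0$. A mechanism \emph{regulates} a class of scenarios if, in each of them, equilibria exist and all are desirable. It \emph{weakly regulates} the class if each scenario has at least one desirable equilibrium.
\end{defn}

\section{PASSIVITY AND FIXED POINT ANALYSIS}\label{fixed}

The results of this section are proved in Appendix \ref{appA}. We drop the index $s$ when one type is considered. A \emph{test process} is a bounded, uniformly Lipschitz, adapted process $\psi$ with $\psi_0=0$.

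\subsection{The Mean Field Equation}

\begin{lem}\label{mean}
Let $X=X[q]$ and $Q=\kappa+\beta q$. Then $c\le X\le D$ and $|\dot X|\le C$. For $0<\rho\le\delta$ and every test process $\psi$,
\begin{equation}\label{weak}
B_Q(X,\psi):=\ip{\dot X}{\dot\psi}+(\delta-\rho)\ip{\dot X}{\psi}+\ip{QX}{\psi}=\ip f\psi .
\end{equation}
If $q$ is deterministic, then $X$ is deterministic, does not depend on $P$, and satisfies
\begin{equation}\label{ode}
-\ddot X+\delta\dot X+QX=f,\qquad X_0=\xi .
\end{equation}
\end{lem}

A deterministic pressure $q^*$ is \emph{ideal} for a scenario if $e[q^*]\approx0$. The scenario is \emph{trackable} if it has an ideal pressure. The next lemma shows that all small smooth variations around an interior operating point are trackable.

\begin{lem}\label{track}
Let $0<q_0<\bar q$ and $y^0=z+\sum_sn_s\kappa_s\xi/(\kappa_s+\beta_sq_0)$. If $y-y^0$ is small enough in $W^{2,\infty}$ and $d$ is small enough in $W^{1,\infty}$, the scenario is trackable.
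\end{lem}

\subsection{Passivity at Every Discount Rate}

The usual monotonicity argument \cite{LL} pairs $q$ with the quantity it multiplies in \eqref{cost}, which is a second moment, and it uses the weight $\ee^{-\delta t}$. The aggregator measures the first moment, and that weight hides the long run. The following theorem removes both obstacles.

\begin{thm}\label{passive}
Let $q,p$ be adapted pressures and $0<\rho\le\delta$. For one type, put $X=X[q]$, $Y=X[p]$, $R=\sqrt{XY}$ and $\Phi=(\sqrt X-\sqrt Y)^2$. Then
\begin{multline}\label{identity}
\frac\beta2\ip{p-q}{X-Y}=\frac12\Big\|\sqrt R\Big(\frac{\dot X}X-\frac{\dot Y}Y\Big)\Big\|_\rho^2\\
+\Big\langle\kappa+\beta\frac{p+q}2+\frac fR+\rho(\delta-\rho),\ \Phi\Big\rangle_\rho .
\end{multline}
Consequently, with $\Delta^s=X^s[q]-X^s[p]$ and $c>0$ independent of $\rho$,
\begin{equation}\label{pass}
\ip{p-q}{e[q]-e[p]}\ge c\sum_s\big(\|\Delta^s\|_\rho^2+\|\dot\Delta^s\|_\rho^2\big).
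\end{equation}
Moreover,
\begin{equation}\label{twoway}
\|e[q]-e[p]\|_\rho^2\le C\|F(q-p)\|_\rho,\qquad \|F(q-p)\|_\rho^4\le C\|e[q]-e[p]\|_\rho .
\end{equation}
\end{thm}

\subsection{Fixed Point Theorem}

\begin{thm}\label{exist}
Suppose that a mechanism uses the one-bit sensor and that each of its draws takes finitely many values. Then every scenario has an equilibrium.
\end{thm}

\section{SIGNAL CLASSES THAT CAN BE REGULATED}\label{classes}

The results of this section are proved in Appendix \ref{appC}.

\subsection{The Entropy Criterion}

\begin{defn}\label{entropy}
A set of bounded paths has \emph{zero entropy} if, for every $\eps>0$, it is a countable union of pieces with the following property: for all large integers $T$, the piece is covered by at most $\ee^{\eps T}$ balls of radius $\eps$ for $|\cdot|_T$.
\end{defn}

No stationarity, measurability of the set or finite dimensional generator is required.

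\begin{thm}[Characterization]\label{main}
For any class $\mathcal S$ of scenarios, the following statements are equivalent.
\begin{enumerate}[i.]
\item Some mechanism with the one-bit sensor regulates $\mathcal S$.
\item Some mechanism with some noisy sensor weakly regulates $\mathcal S$.
\item Every scenario in $\mathcal S$ is trackable, and the set of paths $Fq^*$, with $q^*$ ideal for some scenario in $\mathcal S$, has zero entropy.
\end{enumerate}
\end{thm}

Thus a more accurate noisy sensor does not enlarge the classes that can be regulated, and neither does the power to select the equilibrium. The idea behind necessity is that in a desirable equilibrium the readings are nearly pure noise and carry information at rate zero. By \eqref{twoway}, they must nevertheless determine the filtered ideal pressure.

\subsection{A One-Bit Algorithm}

A \emph{family} is a countable collection of deterministic candidate pressures $p_i$ with weights $\pi_i>0$ summing to one. Let $\eta$ range over $\{2^{-k}:k\ge1\}$.

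\medskip\noindent\textbf{Algorithm 1.} Set $W_0(i,\eta)=\eta\pi_i$. In period $n$:
\begin{enumerate}
\item Split $[n,n+1)$ into $n+1$ equal cells. Let $\hat p_i$ equal, on each cell, the average of $p_i$ over that cell.
\item Publish $q_t=\sum_{i,\eta}\eta W_n(i,\eta)\hat p_i(t)\big/\sum_{i,\eta}\eta W_n(i,\eta)$.
\item Draw $\tau_n$ uniformly among the left endpoints of the cells, and read the bit $O_n$.
\item Put $g_n(i)=(\hat p_i(\tau_n)-q_{\tau_n})O_n/\bar q$ and $W_{n+1}(i,\eta)=W_n(i,\eta)(1+\eta g_n(i))$.
\end{enumerate}

The update is that of \cite{GSE,KE}. To first order, $\log W_n(i,\eta)$ integrates the measured error against $p_i-q$. The single integrator of \cite{KSM} is thus replaced by a bank of integrators, which uses no parameter of the population.

\begin{prop}\label{rate}
In every equilibrium of Algorithm 1, for every $i$ and $0<\rho\le\min(\delta,1/2)$,
\[
\|e[q]\|_\rho^2\le C\Big(\|e[p_i]\|_\rho+\sqrt{\rho\log\frac1{\rho\pi_i}}\Big).
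\]
\end{prop}

\begin{rem}
Take $d=0$ and a constant target $y^0$ as in Lemma \ref{track}, which is the situation of \cite{KSM}. Use the constants $j2^{-k}\bar q$, $0\le j\le2^k$, as candidates, with weights proportional to $4^{-k}$. The response to a constant pressure converges exponentially, and its limit is Lipschitz in the pressure. Hence every equilibrium satisfies $\E|e|_T^2=O(\sqrt{\log T/T})$.
\end{rem}

\subsection{Conditions on the Signals Alone}

Ideal pressures depend on the population. The next theorem involves only the signals.

\begin{thm}\label{signals}
\begin{enumerate}[i.]
\item If a set $\Z$ of signals has zero entropy, then one mechanism with the one-bit sensor regulates all trackable scenarios with signal in $\Z$, whatever the population.
\item Fix the population and the disturbance. A weakly regulated set of targets has zero entropy.
\item Fix a population with $m=1$ and the target. A weakly regulated set of disturbances has zero entropy.
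\end{enumerate}
\end{thm}

Call a random path \emph{stationary} if its law is invariant under the unit time shift and its realizations have a common bound and a common Lipschitz constant. Its entropy is the Kolmogorov--Sinai entropy of that shift \cite{Walters}.

\begin{cor}\label{stat}
There is a set $\Z_0$ that contains every almost periodic signal and almost every realization of every stationary signal of zero entropy, with the following property. One mechanism with the one-bit sensor, depending only on $D$ and $\bar q$, regulates all trackable scenarios with signal in $\Z_0$.

Conversely, in the setting of Theorem \ref{signals}.ii (respectively iii), no mechanism weakly regulates almost every realization of a stationary target (respectively disturbance) of positive entropy.
\end{cor}

For example, add to $y^0$ a small smooth bump in each period, with independent fair signs. Every realization is trackable by Lemma \ref{track}, and every household knows all the signs in advance. Still, no mechanism has a desirable equilibrium for almost every realization.

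\section{LOADS WITH SWITCHING AND SATURATION}\label{general}

Theorem \ref{passive} uses the linear quadratic structure. We now show that the entropy criterion for targets extends beyond it, with a different mechanism and no convergence rate.

Time is discrete. A load of type $s$ has finitely many states $x$ and actions $u$, transition probabilities $\mathsf P^s(x'|x,u,d)$, a running cost $\mathsf c^s(x,u,q,d)$ and an output $\mathsf g^s(x,u)\in[z,h]$. The output may be a temperature or a rescaled power, and the state may include an operating mode or a lockout counter. The load chooses distributions $\mu_n$ for its actions so as to minimize
\[
\E\sum_{n\ge0}\ee^{-\delta n}\big[\mathsf c^s(x_n,u_n,q_n,d_n)+\varsigma\log\mu_n(u_n)\big],\qquad \delta,\varsigma>0 .
\]
This is the logit model of dynamic choice \cite{Rust}. The private randomness of the loads is independent of the public history.

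\medskip\noindent\textbf{A3}: There are finitely many types. The deterministic signal has $y_n\in[z,h]$ and $d_n$ in a compact interval, on which $\mathsf P^s$ and $\mathsf c^s$ are Lipschitz in $(q,d)$. There is an integer $\ell$ such that, for each type and any $\ell$ disturbance values in the interval, the $\ell$-step transition matrix under uniformly random actions has a strictly positive column.
\medskip

The error $e_n$ is the mean output minus $y_n$, and the sensor reads $e_n$. Integrals over time become sums, and the definitions are otherwise unchanged. The \emph{two-bit sensor} returns two conditionally independent readings $O_n,O'_n$ of the one-bit sensor.

\begin{thm}\label{markov}
For scenarios satisfying A3, the following statements hold.
\begin{enumerate}[i.]
\item If a set $\Z$ of signals has zero entropy, then one mechanism with the two-bit sensor regulates all trackable scenarios with signal in $\Z$, whatever the population.
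\item Fix the population and the disturbance. A set of targets that is weakly regulated, with any noisy sensor, has zero entropy.
\end{enumerate}
\end{thm}

The proof is in Appendix \ref{appD}. A set of sequences has zero entropy exactly when the set of their linear interpolations does. Hence the universal mechanism and the converse for targets in Corollary \ref{stat} carry over to these loads, with two bits in place of one.

\section{CONCLUDING REMARKS}

Under noisy error feedback, entropy decides which classes of trackable targets a pool of optimizing loads can be made to follow. For the heaters of \cite{KSM}, it decides the question for arbitrary classes of populations, targets and disturbances. The aggregator needs no model of the loads or of the signal generator, and the foresight of the households does not move the limit.

Our results concern time averages in the infinite population limit, with households that know the scenario. We do not analyze the particular integrator of \cite{KSM}, and we do not claim uniqueness of equilibria. The universal mechanisms keep infinitely many weights and are not meant to be implemented as they stand. Finite populations, households that must learn the signals, and the smallest error attainable at positive entropy are natural next questions.

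\appendix

\section{Proofs of the passivity and fixed point results}\label{appA}

\begin{proof}[Proof of Lemma \ref{mean}]
The cost \eqref{cost} is strictly convex and coercive, so it has a unique minimizer. Split the control and the state into their conditional means given the public history and the remainders. Since $q$ is adapted and the private data are independent of the history, the cost splits into two terms that can be minimized separately. Let $\mathcal H$ be the space of adapted, absolutely continuous $\phi$ with $\|\phi\|_\delta+\|\dot\phi\|_\delta<\infty$. Then $X$ minimizes
\[
\langle qX,X\rangle_\delta+q^{x_0}\|X-\xi\|_\delta^2+\beta^{-1}\|U\|_\delta^2,\qquad U=\dot X+a(X-\xi-d),
\]
over $X\in\mathcal H$ with $X_0=\xi$. With $G=\beta[qX+q^{x_0}(X-\xi)]$, the minimizer is characterized by
\begin{equation}\label{first}
\langle U,\dot\phi+a\phi\rangle_\delta+\langle G,\phi\rangle_\delta=0\qquad(\phi\in\mathcal H,\ \phi_0=0).
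\end{equation}
Integrating $\langle a(X-\xi-d),\dot\phi\rangle_\delta$ by parts gives the equivalent form
\begin{equation}\label{second}
\langle\dot X,\dot\phi\rangle_\delta+\langle QX,\phi\rangle_\delta=\langle f,\phi\rangle_\delta .
\end{equation}

For $\phi=(X-D)^+$, this reads $\|\dot\phi\|_\delta^2+\langle Q\phi,\phi\rangle_\delta=\langle f-QD,\phi\rangle_\delta\le0$. Hence $X\le D$. Likewise, $\phi=(c-X)^+$ with $c=\min\{\xi,\operatorname{ess\,inf}f/(\kappa+\beta\bar q)\}$ gives $X\ge c$. In \eqref{first}, $\dot\phi+a\phi$ is an arbitrary adapted square integrable process. By Fubini's theorem, $U_t$ is the conditional expectation of $-\int_t^\infty\ee^{-(a+\delta)(\tau-t)}G_\tau d\tau$ given the history at $t$. So $U$ and $\dot X$ are bounded.

To obtain \eqref{weak}, take $\phi_t=\ee^{(\delta-\rho)t}\psi_t\chi(t/T)$ in \eqref{second}, where $\chi$ is a smooth cutoff equal to $1$ near $0$, and let $T\to\infty$. Finally, if $q$ is deterministic, the solution for the trivial history satisfies \eqref{second} path by path. It is therefore the solution under every $P$, and \eqref{second} gives \eqref{ode}.
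\end{proof}

The same truncation gives the comparison principle for \eqref{ode}, on an interval or for bounded Lipschitz functions on the half-line. If $\lambda>0$ solves $\lambda^2+\delta\lambda=\kappa$, then $\ee^{-\lambda t}$ and $\ee^{\lambda t}$ are supersolutions of the homogeneous equation.

\begin{proof}[Proof of Lemma \ref{track}]
Extend the signal to $\R$, keeping it small, and let $\mathcal L=-\partial_t^2+\delta\partial_t$. For each constant $R>0$, $\mathcal L+R$ is an isomorphism from $W^{2,\infty}(\R)$ onto $L^\infty(\R)$. The map $(q,f)\mapsto\sum_sn_s(\mathcal L+\kappa_s+\beta_sq)^{-1}f^s$ is therefore $C^1$ into $W^{2,\infty}$ near $q=q_0$, $f^s=\kappa_s\xi$. Its derivative in $q$ there is $-\gamma(\mathcal L)$, where
\[
\gamma(\zeta)=\sum_s\frac{c_s}{\zeta+\kappa_s+\beta_sq_0},\qquad c_s>0 .
\]
The zeros of $\gamma$ interlace its poles. So they are negative, and there is one fewer zero than there are poles. Factoring $\gamma$ shows that $\gamma(\mathcal L)$ is an isomorphism from $L^\infty$ onto $W^{2,\infty}$. The implicit function theorem gives $q^*$ close to $q_0$ and solutions $Y^s\in W^{2,\infty}$ of the differential equation in \eqref{ode} with $\sum_sn_sY^s=y-z$. By comparison, $X^s[q^*]-Y^s$ decays exponentially.
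\end{proof}

\begin{proof}[Proof of Theorem \ref{passive}]
Use $\psi^1=1-\sqrt{Y/X}$ in \eqref{weak} for $X$, use $\psi^2=1-\sqrt{X/Y}$ in \eqref{weak} for $Y$, and add. Both are test processes by Lemma \ref{mean}. With $\theta=\dot X/X-\dot Y/Y$, direct computation gives
\begin{gather*}
\dot X\dot\psi^1+\dot Y\dot\psi^2=\tfrac12R\theta^2,\qquad \dot X\psi^1+\dot Y\psi^2=\dot\Phi,\qquad \psi^1+\psi^2=-\Phi/R,\\
(\kappa+\beta q)X\psi^1+(\kappa+\beta p)Y\psi^2=\Big(\kappa+\beta\frac{p+q}2\Big)\Phi+\frac\beta2(q-p)(X-Y).
\end{gather*}
Since $\Phi_0=0$, we have $\ip{\dot\Phi}1=\rho\ip\Phi1$. This proves \eqref{identity}. With $\Delta=X-Y$, we have $\Delta^2\le4D\Phi$ and $\dot\Delta=X\theta+\Delta\dot Y/Y$. So the right side of \eqref{identity} is at least $c(\|\Delta\|_\rho^2+\|\dot\Delta\|_\rho^2)$. Multiplying by $2n_s/\beta_s$ and summing gives \eqref{pass}.

Let $u=F(q-p)$, so that $q-p=\dot u+u$ and $u_0=0$. Subtracting the two equations \eqref{weak} gives
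\begin{equation}\label{diff}
B_Q(\Delta,\psi)=-\beta\ip{\dot u+u}{Y\psi}.
\end{equation}
First take $\psi=\Delta$. The left side is at least $\kappa\|\Delta\|_\rho^2$, because $\ip{\dot\Delta}\Delta=\frac\rho2\|\Delta\|^2_\rho$. The right side is at most $C\|u\|_\rho$ after an integration by parts, because $Y\Delta$ is bounded and Lipschitz. This gives the first bound in \eqref{twoway}. Next take $\psi=u/Y$. Then $\beta(1+\rho/2)\|u\|_\rho^2\le C(\|\Delta\|_\rho+\|\dot\Delta\|_\rho)$. By \eqref{pass}, this is at most $C\|e[q]-e[p]\|_\rho^{1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{exist}]
The histories form a finitely branching tree, from which we delete draws of probability zero. Assign a number in $[-D,D]$ to each possible pair $(H_n,\tau_n)$. The assignments $\mathbf e$ form a compact convex set in the product topology. Feeding $\mathbf e$ to the sensor defines a law $P^{\mathbf e}$ under which every node has positive probability. Let $\mathcal M(\mathbf e)$ list the errors $e_{\tau_n}[q]$ of the best response under $P^{\mathbf e}$. They lie in $[-D,D]$ by Lemma \ref{mean}.

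Suppose that $\mathbf e^k\to\mathbf e$. The responses are uniformly bounded and uniformly Lipschitz. Along a subsequence, they converge uniformly on each edge of the tree and their derivatives converge weakly. If $\phi$ vanishes after a finite time, \eqref{second} involves finitely many edges, whose probabilities converge. So the limit satisfies \eqref{second} under $P^{\mathbf e}$ for such $\phi$, and by density for all $\phi$. By uniqueness it is the response under $P^{\mathbf e}$. Hence $\mathcal M$ is continuous. The Schauder--Tychonoff theorem gives a fixed point, which defines an equilibrium.
\end{proof}

\section{Preliminary results on entropy}\label{appB}

The information inequalities used below are in \cite{CT}. We also use the fact that a $\Lambda$-Lipschitz path satisfies
\begin{equation}\label{sup}
\sup_{[n,n+1]}|u|^2\le\int_n^{n+1}\big(|u_t|^2+2\Lambda|u_t|\big)dt .
\end{equation}

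\begin{lem}\label{prior}
\begin{enumerate}[i.]
\item If $\Z\neq\emptyset$ has zero entropy, there are paths $v_i\in\Z$ and weights $\pi_i>0$ summing to one with the following property. For all $v\in\Z$, $\eps>0$ and large $T$, some $i$ satisfies $|v-v_i|_T\le\eps$ and $\pi_i\ge\ee^{-\eps T}$.
\item Suppose that a random path $\zeta$ satisfies $\Pr(|\zeta-v|_T\le\eps)\ge\ee^{-o(T)}$ for each $v\in\Z$ and $\eps>0$. Then $\Z$ has zero entropy.
\end{enumerate}
\end{lem}

\begin{proof}
i) Take the coverings for $\eps=1/k$, and move their centers into $\Z$ by doubling the radius. Give each center for the $j$th piece and horizon $T$ the weight $2^{-k-j}\ee^{-T/k}/(T^2+T)$. The total is at most one, so normalizing can only increase the weights. For given $\eps$, use $k\ge2/\eps$.

ii) Let the $N$th piece consist of those $v$ with $\Pr(|\zeta-v|_T\le\eps/2)\ge\ee^{-\eps T}$ for all $T\ge N$. Points of this piece at mutual distances greater than $\eps$ have disjoint balls of radius $\eps/2$, so there are at most $\ee^{\eps T}$ of them. A maximal set of such points gives the covering.
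\end{proof}

Given a mechanism, let $P^0$ be the law of the history when every reading has law $\Gamma_0$. This law does not depend on the scenario.

\begin{lem}\label{info}
Let $P$ be a desirable equilibrium. If events $A_T$ are determined by $H_T$ and $P(A_T)\to1$, then $P^0(A_T)\ge\ee^{-o(T)}$.
\end{lem}

\begin{proof}
The two laws differ only in the conditional laws of the readings. By the chain rule and \eqref{sensor}, the relative entropy $K_T$ of $P$ with respect to $P^0$ on $H_T$ is at most $C\sum_{n<T}\E e_{\tau_n}^2$. This is $o(T)$, by \eqref{sup} in continuous time and directly in discrete time. The data processing inequality gives $P(A_T)\log(1/P^0(A_T))\le K_T+\log2$.
\end{proof}

A \emph{word} of integer length $L$ is a step function on $[0,L]$ with rational values and break points. There are countably many finite lists of words.

\begin{lem}\label{ks}
There is a set $\Z_0$ of zero entropy that contains every almost periodic signal and almost every realization of every stationary signal of zero entropy. Conversely, a stationary path that lies almost surely in a set of zero entropy has zero entropy.
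\end{lem}

\begin{proof}
Put $v$ in $\Z_0$ if, for each $\eps>0$, there are $L$ and a list of at most $\ee^{\eps L/2}$ words of length $L$ such that, for all $T$ beyond some $T_0$, $v$ is within $\eps$ of a concatenation of these words for $|\cdot|_T$. There are at most $\ee^{\eps(T+L)/2}$ concatenations on $[0,T]$. Indexing the pieces by the list and by $T_0$ shows that $\Z_0$ has zero entropy. The translates of an almost periodic signal are precompact in the uniform norm, so the number of words it needs is bounded in $L$. Such a signal therefore lies in $\Z_0$.

Let $v$ be stationary with zero entropy, and fix $\eps,\vartheta\in(0,1)$. Approximate each unit block of $v$ within $\vartheta$ by one of finitely many words. The resulting symbols have entropy rate zero, so for large $L$ the entropy of $L$ consecutive symbols is at most $\vartheta\eps L/2$. By Markov's inequality, the strings of probability at least $\ee^{-\eps L/2}$ have total probability at least $1-\vartheta$. Take them as the list. The expected squared distance from an $L$-block of $v$ to the list is $O(\vartheta)$. By Birkhoff's theorem and Markov's inequality, the long run average of this squared distance is less than $\eps^2$, except with probability $O(\vartheta/\eps^2)$. Letting $\vartheta\to0$, and then taking $\eps=1/k$ for all $k$, gives $v\in\Z_0$ almost surely.

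For the converse, fix an integer $M$ and a finite partition of the range of $v$ into boxes whose boundaries carry no mass under any $v_{j/M}$. Let $A_j$ be the box containing $v_{j/M}$. Given $\eps$, finitely many pieces have outer probability at least $1-\eps$. So for large $T$, with probability at least $1-\eps$, $v$ lies in one of $C_\eps\ee^{\eps T}$ balls of radius $2\eps$ centered at realizations. On this event, \eqref{sup} shows that $v$ and the center differ by $O(\eps)$ in mean square over the times $j/M<T$. The index of the ball therefore predicts the $A_j$ with an average error probability that tends to zero with $\eps$, uniformly in $T$. By Fano's inequality, the entropy of $(A_j)_{j<MT}$ is at most $\eps T+O_\eps(1)+T\omega(\eps)$, where $\omega(\eps)\to0$. Hence $(A_j)$ has entropy rate zero. An increasing sequence of such partitions, together with their shifts, generates the path. So $v$ has zero entropy \cite[Chapter 4]{Walters}.
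\end{proof}

\section{Proof of the characterization theorems}\label{appC}

\begin{proof}[Proof of Proposition \ref{rate}]
Write $e=e[q]$. By step 2, $\sum_{i,\eta}\eta W_n(i,\eta)g_n(i)=0$. So the total of the $W_n$ stays equal to one, and each $W_n(i,\eta)\le1$. Since $|\eta g_n|\le1/2$ and $\log(1+x)\ge x-x^2$ for $|x|\le1/2$,
\[
\sum_{j<n}g_j(i)\le\eta n+\frac1\eta\log\frac1{\eta\pi_i}.
\]
On period $j$, both $q$ and $e$ are determined by $H_j$, and $e$ is Lipschitz. Hence
\[
2D\bar q\,\E[g_j(i)\mid H_j]=\int_j^{j+1}(p_i-q)e\,dt+O\Big(\frac1{j+1}\Big).
\]
It follows that, for all $t\ge0$,
\[
\E\int_0^t(p_i-q)e\,d\tau\le C\Big[\eta t+\frac1\eta\log\frac1{\eta\pi_i}+\log(2+t)\Big].
\]
Let $\alpha^2=\rho\log(1/(\rho\pi_i))$, and note that $\alpha\ge\rho$. If $\alpha>1/2$, the claim follows from $|e|\le D$. Otherwise choose $\eta\in(\alpha/2,\alpha]$ and integrate the last display against $\rho^2\ee^{-\rho t}dt$. This gives $\ip{p_i-q}{e}\le C\alpha$. By \eqref{pass},
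\[
c\|e-e[p_i]\|_\rho^2\le C\alpha+\bar q\,\|e[p_i]\|_\rho .
\]
The claim follows because $\|e[p_i]\|_\rho\le D$.
\end{proof}

Say that a family \emph{serves} a scenario if, for every $\eps>0$ and all large $T$, some $i$ satisfies $|e[p_i]|_T\le\eps$ and $\pi_i\ge\ee^{-\eps T}$.

\begin{lem}\label{serve}
Algorithm 1 regulates every scenario that its family serves.
\end{lem}

\begin{proof}
Equilibria exist by Theorem \ref{exist}. For small $\rho$, choose $i$ for the horizon $T=\lceil K/\rho\rceil$. Then $\rho\log(1/\pi_i)\le(K+1)\eps$, and $\|e[p_i]\|_\rho^2\le(K+1)\eps^2+D^2\ee^{-K}$ by \eqref{windows}. In Proposition \ref{rate}, let $\rho\to0$, then $\eps\to0$, then $K\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Statement i implies ii by definition.

Assume ii. Fix a scenario and a desirable equilibrium $P$, and let $p_t=\E q_t$. Since $e[p]$ is deterministic, $\ip{p-q}{e[p]}=0$. So \eqref{pass} gives $c\|e[q]-e[p]\|_\rho^2\le\bar q\|e[q]\|_\rho\to0$. Hence $p$ is ideal and the scenario is trackable. Now let $q^*$ be any ideal pressure. By \eqref{twoway}, $Fq-Fq^*\approx0$. The events $\{|Fq-Fq^*|_T\le\eps\}$ therefore have $P$-probability tending to one. By Lemma \ref{info}, their $P^0$-probability is at least $\ee^{-o(T)}$. Lemma \ref{prior}.ii, with $\zeta=Fq$ under $P^0$, gives iii.

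Assume iii. Lemma \ref{prior}.i provides weighted paths $Fp_i$, where the $p_i$ are pressures. Fix a scenario with ideal pressure $q^*$, an integer $K$ and $\eps'>0$. For large $T$, some $i$ has $|F(p_i-q^*)|_{KT}\le\eps'$ and $\pi_i\ge\ee^{-\eps'KT}$. By \eqref{windows} and \eqref{twoway} with $\rho=1/T$,
\[
|e[p_i]-e[q^*]|_T^4\le C\big(K\eps'^2+\ee^{-K}\big).
\]
Taking $K$ large and then $\eps'$ small shows that the family serves the scenario. Lemma \ref{serve} gives i.
\end{proof}

To pass from signals to pressures, we first show that the error on a long block depends mostly on the data of that block. Fix a scenario. Let $\mathcal K_L$ be the uniform closure of the set of blocks $v|_{[jL,(j+1)L]}$, shifted to $[0,L]$. Let $\mathcal P_L$ be the set of pressure paths on $[0,L]$, with the weak$^*$ topology. Both spaces are compact and metrizable.

\begin{lem}\label{block}
There is a continuous function $\ell_L$ on $\mathcal P_L\times\mathcal K_L$ with the following property. For every deterministic $p$, the mean square of $e[p]$ on each block is within $C/L$ of the value of $\ell_L$ at the corresponding blocks of $p$ and $v$. The constant does not depend on $L$.
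\end{lem}

\begin{proof}
Let $Y^s$ solve the differential equation in \eqref{ode} on $[0,L]$ with $Y^s_0=Y^s_L=\xi$, and put $\ell_L=|z+\sum_sn_sY^s-y|_L^2$. By comparison, $0\le Y^s\le D$ and
\[
|X^s_{jL+t}[p]-Y^s_t|\le D\big(\ee^{-\lambda_st}+\ee^{-\lambda_s(L-t)}\big).
\]
This gives the bound $C/L$. Along a convergent sequence of data, $p$ and $f^s$ converge weakly$^*$ and the $Y^s$ are bounded in $W^{2,\infty}$. Every limit point of the $Y^s$ solves the limiting problem, whose solution is unique. So $\ell_L$ is continuous.
\end{proof}

\begin{lem}\label{codes}
If $\Z$ has zero entropy, one family serves every trackable scenario with signal in $\Z$.
\end{lem}

\begin{proof}
A \emph{code} is a finite list of pairs, each made of a signal word and a pressure word, all of one length $L$. It turns a signal into a pressure by replacing each $L$-block with the pressure word paired with the nearest signal word. Take $(v_i,\pi_i)$ from Lemma \ref{prior}.i. Apply the $k$th code to $v_i$, and give the result the weight $2^{-k}\pi_i$. This defines the family.

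Fix a scenario with signal $v\in\Z$ and ideal pressure $q^*$, and fix $L$ and $\eps$. By compactness, there is $\alpha>0$ such that $\ell_L$ changes by at most $\eps$ when its second argument moves by at most $5\alpha$ for $|\cdot|_L$. Take a finite $\alpha$-net of $\mathcal K_L$. For each net point, choose a signal word within $\alpha$ of it and a pressure word that minimizes $\ell_L$ at that point up to $\eps$. These pairs form a code. Let $p$ be its output on $v_i$.

Consider a block on which $v_i$ is within $\alpha$ of $v$. The selected word is within $3\alpha$ of $v_i$, so its net point is within $5\alpha$ of $v$. On this block, therefore, $\ell_L(p,v)\le\ell_L(q^*,v)+3\eps$. The other complete blocks fill at most a fraction $|v-v_i|_T^2/\alpha^2$ of $[0,T]$. By Lemma \ref{block},
\[
|e[p]|_T^2\le|e[q^*]|_T^2+3\eps+\frac{2C}L+D^2\Big(\frac{|v-v_i|_T^2}{\alpha^2}+\frac LT\Big).
\]
The code does not depend on $T$, and $i$ can be chosen so that $|v-v_i|_T\to0$ and $\pi_i\ge\ee^{-o(T)}$. Since $L$ and $\eps$ are arbitrary, the family serves the scenario.
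\end{proof}

\begin{proof}[Proof of Theorem \ref{signals} and Corollary \ref{stat}]
Statement i follows from Lemmas \ref{codes} and \ref{serve}. In ii and iii, the proof of Theorem \ref{main} gives a family serving all the scenarios concerned.

In ii, the paths $z+\sum_sn_sX^s[p_i]$ do not depend on the target. Draw one of them according to $\pi$ and apply Lemma \ref{prior}.ii.

In iii, it suffices to treat disturbances with $|d|,|\dot d|\le N$, for each $N$. Suppose that two of them, with difference $k$, both have $|e[p_i]|_T\le\eps$ for the same $i$. The difference $\Delta$ of the responses satisfies $|\Delta|_T\le2\eps$ and
\[
-\ddot\Delta+\delta\dot\Delta+(\kappa+\beta p_i)\Delta=a\big[(a+\delta)k-\dot k\big].
\]
Let $\dot\psi+(a+\delta)\psi=k$ and $\psi_0=0$, so that $\psi$, $\dot\psi$ and $\ddot\psi$ are bounded. Multiply the equation by $\psi$, integrate over $[0,T]$ and move all derivatives onto $\psi$. The right side becomes $aT|k|_T^2+O(1)$, and we obtain $|k|_T^2\le C_N(\eps+1/T)$. At most $\ee^{\eps T}$ candidates have $\pi_i\ge\ee^{-\eps T}$. Grouping the disturbances by the horizon from which they are served within $\eps$ gives the pieces required by Definition \ref{entropy}.

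The corollary follows from the theorem and Lemma \ref{ks}.
\end{proof}

\section{Proof of Theorem \ref{markov}}\label{appD}

\emph{Step 1: best responses.} For each type, the value function is the unique bounded solution of
\[
V_n(x)=-\varsigma\log\sum_u\exp\Big(-\frac1\varsigma\Big[\mathsf c(x,u,q_n,d_n)+\ee^{-\delta}\sum_{x'}\mathsf P(x'|x,u,d_n)U_n(x')\Big]\Big),
\]
where $U_n=\E[V_{n+1}\mid H_n]$. Indeed, the right side is an $\ee^{-\delta}$-contraction in $U_n$ for the maximum norm. The optimal action probabilities are proportional to the terms of the sum over $u$. They are bounded below and Lipschitz in $(q_n,d_n,U_n)$. By A3 and compactness, any product of $\ell$ consecutive closed loop matrices contracts total variation by a fixed factor.

Compare two responses of the same population, each along a given history, and let $\Delta$ denote differences, maximized over states and types. For some $\gamma<1$, the mean outputs $\bar x$ satisfy
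\begin{equation}\label{forget}
|\Delta\bar x_n|\le C\gamma^{n-n_0}+C\sum_{j=n_0}^n\gamma^{n-j}\big(|\Delta q_j|+|\Delta d_j|+|\Delta U_j|\big).
\end{equation}
Suppose that both pressures on a block $[n_0,n_0+L)$ are known at time $n_0$, and that the pressures and signals differ there by at most $\alpha$. The contraction gives $|\Delta U_j|\le C(\alpha+\ee^{-\delta(n_0+L-j)})$ on the block. By \eqref{forget},
\begin{equation}\label{blockD}
\sum_{n_0\le n<n_0+L}|\Delta(e_n^2)|\le C(\alpha L+1).
\end{equation}
Define $\ell_L$ as the mean square error on $[0,L)$ when the data are frozen after the block. It is continuous, and \eqref{blockD} gives the conclusion of Lemma \ref{block}. So Lemma \ref{codes} holds with the same proof. The contraction also shows that, on a finitely branching tree, the response is continuous in the transition probabilities for the product topology. So the proof of Theorem \ref{exist} applies to the two-bit sensor.

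\medskip\noindent\emph{Step 2: the mechanism.} Take the family of Lemma \ref{codes}. Time is divided into consecutive blocks, each assigned to a level $k\ge1$ and of length $L_k=4^k$. The \emph{schedules} of level $k$ are the $K_k$ pressure sequences of length $L_k$ whose values are multiples of $\bar q/L_k$. On a given block, candidate $i$ recommends the schedule $A^i$ obtained by rounding $p_i$.

Each level keeps its own weights on the candidates, initially $\pi$, and updates them by the Exp4 rule \cite{Auer}. At the start of one of its blocks, it draws a schedule $A$ and announces it in full. The probability $\nu(A)$ of a schedule is the normalized total weight of the candidates recommending it. At the end of the block, it computes
\[
S=\sum_{\text{block}}O_nO'_n,\qquad \lambda=\frac{1+S/L_k}2\in[0,1],\qquad \hat\lambda^i=\frac{\lambda\,1_{\{A=A^i\}}}{\nu(A^i)},
\]
and multiplies the weight of $i$ by $\exp(-\eta_k\hat\lambda^i)$, where $\eta_k=1/(L_kK_k)$.

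Let $S_k(n)$ be the total of $S$ over the blocks of level $k$ started before $n$. A block starting at $n$ is assigned to a level that minimizes $2^kS_k(n)$ among those with $L_k\le\max(4,\sqrt n)$. All draws are finite, so equilibria exist by Step 1.

\medskip\noindent\emph{Step 3: one level.} Fix a trackable scenario with signal in $\Z$, and an equilibrium. We have $\E[O_nO'_n\mid H_n]=e_n^2/(4D^2)$. Let $\Lambda_k(T)$ be the total of $e_n^2/(4D^2)$ over the blocks counted in $S_k(T)$, so that $\E\Lambda_k(T)=\E S_k(T)$. Apply $\ee^{-x}\le1-x+x^2/2$, valid for $x\ge0$, to the total weight of level $k$. Summing over these blocks gives
\[
\sum(\lambda-\hat\lambda^i)\le\frac1{\eta_k}\log\frac1{\pi_i}+\frac{\eta_k}2\sum\frac1{\nu(A)} .
\]
Given the past, $1/\nu(A)$ has mean at most $K_k$, and $\hat\lambda^i$ has the mean that $\lambda$ has given $A=A^i$. On the event $A=A^i$, \eqref{blockD} with $\alpha=\bar q/L_k$ bounds the block sum of $e_n^2$ by that of $e_n[p_i]^2$ plus $C$. There are at most $T/L_k+1$ blocks. Hence
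\[
\E\Lambda_k(T)\le\frac{T|e[p_i]|_T^2}{4D^2}+L_k+C\Big(\frac T{L_k}+1\Big)+2L_k^2K_k\log\frac1{\pi_i},
\]
with $C$ independent of $k$. Since the family serves the scenario,
\begin{equation}\label{level}
\limsup_{T\to\infty}\E\Lambda_k(T)/T\le C4^{-k}.
\end{equation}

\noindent\emph{Step 4: all levels.} Let $M_j$ be the maximum of $|S_j-\Lambda_j|$ over the block starts before $T$. Doob's inequality gives $\E M_j\le C\sqrt T$. Fix $k$, and let $n<T$ be the start of the last block of level $j$. Either $n<L_k^2$, or level $k$ was eligible at $n$ and $2^jS_j(n)\le2^kS_k(n)$. Since $\Lambda_k$ is nondecreasing, in both cases
\[
\Lambda_j(T)\le L_k^2+L_j+M_j+2^{k-j}\big(\Lambda_k(T)+M_k\big).
\]
Only $O(\log T)$ levels are used before $T$, and they have $L_j\le\max(4,\sqrt T)$. Summing over $j$ and using \eqref{level} gives $\limsup_T\E|e|_T^2\le C2^{-k}$. As $k$ is arbitrary, statement i follows.

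\medskip\noindent\emph{Step 5: the converse.} Let $V^0$, $U^0$ and $\bar x^0$ describe the response of agents who believe that the history has law $P^0$. They are defined along every history by the recursion of Step 1, and they do not depend on the target. Let $P$ be a desirable equilibrium for a target $y$. By Pinsker's inequality and \eqref{sensor}, the laws of $H_{n+1}$ given $H_n$ under $P$ and $P^0$ are within $C|e_n|$ in total variation. Therefore, with expectations under $P$,
\[
\E|U_n-U^0_n|\le\ee^{-\delta}\,\E|U_{n+1}-U^0_{n+1}|+C\,\E|e_n| .
\]
The terms are bounded and $e\approx0$, so averaging over $n$ gives $U-U^0\approx0$. By \eqref{forget}, $\bar x-\bar x^0\approx0$, and hence $\bar x^0-y\approx0$. Lemma \ref{info} gives $P^0(|\bar x^0-y|_T\le\eps)\ge\ee^{-o(T)}$ for every $\eps>0$. Lemma \ref{prior}.ii, with $\zeta=\bar x^0$ under $P^0$, proves statement ii. \qed

\end{document}
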